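# Computing Temporal Distances: All-Pairs Hitting Times of Any Markov Chain in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal distances promise that work spent on one goal can be reused for others. For general stochastic dynamics, however, the standard way to evaluate them accurately is still to solve a linear system for each goal. Fast sketches give round-trip times, which can be far larger than the one-way times that matter for reaching goals. We show that all goals together cost about as much as one. For any Markov chain with $n$ states and $m$ transitions, reversible or not, we build in $\tilde O(m)$ time a data structure of size $\tilde O(n)$ that returns any expected hitting time within a factor $1\pm\varepsilon$ in $\tilde O(1)$ time. The hidden factors are polynomial in $1/\varepsilon$ and in the logarithms of $n$ and the horizon. The same holds for the successor distance, truncated at any constant. The main tool is a sparsification theorem that preserves the probability of missing each goal to relative error, even when that probability is tiny.

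## 1 Introduction

Finding out how long a policy takes to reach one goal means solving a linear system. Doing so for $n$ goals appears to mean solving $n$ of them. Much of the appeal of temporal distances is the hope that goals can share this work. Myers et al. (2024) gave that hope a footing in stochastic environments by proving that their *successor distance* is a quasimetric. The triangle inequality alone guarantees no savings, though. Shortest paths in directed graphs satisfy it, and can take $\Omega(n^2)$ bits to store even approximately.

Accuracy is a second obstacle. At long horizons, the successor distance is a difference of two nearly equal log-occupancies, so approximating each of them says little about it. Sketches that preserve commute times do not help either. On a directed cycle every commute time equals $n$, while hitting times range from $1$ to $n-1$. A short one-way distance means that the walk almost never misses the goal. Estimating it means estimating the probability of a rare event, and the event is different for every goal.

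We prove that, for a fixed policy, all these probabilities can be computed together in nearly linear time. The output is an oracle, since there are too many pairs to list. We assume nothing about reversibility, degrees or expansion.

The proof has three parts. First, temporal distances satisfy a second inequality that general quasimetrics lack: goals close to a common state are approximately ordered. With the triangle inequality, this lets us find the transitions that matter for some rare event by binary search. Second, an entropy bound shows that the remaining transitions can be thinned at random. Third, the search needs only rough distances, and accurate distances at half the horizon supply them.

## 2 Related Work

### 2.1 Temporal distances

Wang et al. (2023) and Myers et al. (2024) use quasimetrics for goal-conditioned reinforcement learning. For an uncontrolled process, the successor distance is the Green metric of Blachère and Brofferio (2007), applied to a killed walk. We study this uncontrolled distance, which is the one determined by a fixed policy's occupancy measure.

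### 2.2 Fast algorithms for random walks

The closest results are the all-pairs commute-time oracles of Spielman and Srivastava (2011) for undirected graphs and of Cohen et al. (2016; 2018) for directed graphs. The latter papers also compute a single hitting time in nearly linear time. For all pairs in a general chain, the best published bounds we know are $\tilde O(mn)$ from repeated solves and the cost of matrix inversion. Recent work treats local estimation in undirected graphs (Haris et al., 2025), special graph classes (Peng et al., 2026), and singular-value expansions (van Belle and Klimovsky, 2026).

### 2.3 Sparsification and elimination

Several parts of our algorithm have established sources. Recursing on Schur complements follows Durfee et al. (2017). Partial squaring comes from Kyng et al. (2016) and Peng and Song (2022). Sparsifying along alternating cycles is due to Chu et al. (2018). Bootstrapping through coarser approximations appears in Kapralov et al. (2014).

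We also use two-hop labels (Cohen et al., 2003) and sensitivities (Langberg and Schulman, 2010). Our landmarks are a weak form of approximately stable committees (Jiang et al., 2020), with trajectories as voters. Lemma 2 plays a role similar to the localization of electrical flows (Schild et al., 2018).

The sparsifiers above give spectral guarantees, which do not control small one-way distances. Lemmas 7 and 8 provide that control.

## 3 Temporal distances for all goals at once

### 3.1 Preliminaries

Let $P$ be a transition matrix on a set $\mathcal S$ of $n$ states, with $m$ nonzero entries, and let $\gamma\in(0,1)$. Write $H_s(g)$ for the first time $t\ge0$ at which the chain started at $s$ is at $g$. The hitting-time lemma of Myers et al. (2024) expresses the successor distance through the discounted occupancy measure $p_\gamma$ as

$$d(s,g)=\log\frac{p_\gamma(g\mid g)}{p_\gamma(g\mid s)}=-\log \mathbb E\,\gamma^{H_s(g)}.$$

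We work with the **miss probability**

$$f(s,g)=f_\gamma(s,g)=1-\mathbb E\,\gamma^{H_s(g)}.$$

If the walk is killed with probability $1-\gamma$ at each step, this is the probability that it dies before reaching $g$. So $f(g,g)=0$, and $f(s,g)\ge1-\gamma$ for $s\ne g$.

**Lemma 1.** *For all states $s,p,g$:*

- *(a) $f(s,g)\le f(s,p)+f(p,g)$.*
- *(b) $\min\{f(p,g),f(g,p)\}\le f(s,p)+f(s,g)$.*
- *(c) $f_\gamma(s,g)\le f_{\gamma^2}(s,g)\le 2f_\gamma(s,g)$.*

Fix $\varepsilon\in(0,1/4]$ and put $N=2n/(\varepsilon(1-\gamma))$. The notation $\tilde O$ hides factors polynomial in $\log N$ and $1/\varepsilon$. "With high probability" (w.h.p.) means with probability $1-N^{-c}$ for any desired constant $c$. We count exact arithmetic operations, as Cohen et al. (2018) do.

### 3.2 Networks

The algorithm replaces the chain by smaller ones of the following form.

**Definition.** A **network** on $V\subseteq\mathcal S$ has edge weights $W=(w(u,v))\ge0$ and killing weights $k(u)>0$ such that

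$$\deg(u):=k(u)+\sum_v w(u,v)\ \ge\ \sum_v w(v,u)\qquad\text{for all }u\in V.$$

Its walk moves from $u$ to $v$ with probability $w(u,v)/\deg(u)$ and dies with probability $k(u)/\deg(u)$.

Let $L=\operatorname{diag}(\deg)-W$. For $A\subseteq V$, let $K^A\ge0$ be the inverse of $L$ restricted to $V\setminus A$, padded with zeros. The vector of probabilities of missing $g$ is $h_g=K^{\{g\}}k$. The network is **$\delta$-faithful** on a goal set $\mathcal G\subseteq V$ if

$$e^{-\delta}f(v,g)\le h_g(v)\le e^{\delta}f(v,g)\qquad(v\in V,\ g\in\mathcal G).$$

Its **range** is $\Lambda=1+\log\big(\sum_u\deg(u)/\min_u k(u)\big)$.

The chain itself gives a $0$-faithful network. With one approximate linear solve, find a vector $\deg$ such that every entry of $\deg^{\top}(I-\gamma P)$ lies in $[1/2,3/2]$. Set $w(u,v)=\gamma\deg(u)P(u,v)$ and $k=(1-\gamma)\deg$. In this **initial network**, $\deg\ge1/2$ and $\sum_u\deg(u)\le2n/(1-\gamma)$.

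### 3.3 Theoretical results

We begin with the estimate that makes sparsification possible. Fix a network and states $s\ne g$. Write $K=K^{\{g\}}$, $h=h_g$ and $x(u)=K(s,u)$, and define

$$a_{uv}=\sqrt{x(u)h(v)},\qquad a_u=a_{uu},\qquad \mathcal E(u,v)=w(u,v)\big[(a_{uv}-a_u)^2+(a_{uv}-a_v)^2\big].$$

For intuition, $w(u,v)a_{uv}^2/h(s)$ is the expected number of uses of the edge $(u,v)$ by the walk from $s$ conditioned to miss $g$. We call $\mathcal E(u,v)$ the **energy** of the edge. Let $\mathcal E(Z)$ be the energy of an edge set $Z$, and $\mathcal E$ the total energy.

**Lemma 2.** $\mathcal E\le2\Lambda\,h(s)$.

The bound is proportional to the miss probability itself, however small that is. Lemmas 1 and 2 are proved in Appendix B. They lead to the main result.

> **Theorem 3.** *Given any $P$, $\gamma$ and $\varepsilon$, a randomized algorithm builds in $\tilde O(m)$ time a data structure of size $\tilde O(n)$. On a query $(s,g)$, the structure returns in $\tilde O(1)$ time a number that w.h.p. lies within a factor $1\pm\varepsilon$ of $f(s,g)$.*

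**Corollary 4 (successor distances).** *For $D\ge1$, the same holds for $\min\{d(s,g),D\}$, with all costs multiplied by $e^{O(D)}$.*

**Corollary 5 (hitting times).** *Given a bound $\Delta\ge\max_{s,g}\mathbb E H_s(g)$, the same holds for $\mathbb E H_s(g)$, with hidden factors polynomial in $\log(n\Delta)$ and $1/\varepsilon$.*

The proofs are in Appendix E.

## 4 Constructing the oracle

### 4.1 Building block: rough distances

We first attach short lists to each state, using only linear solves.

**Lemma 6.** *In $\tilde O(m)$ time one can compute sets $\mathrm{Out}(s)$ and $\mathrm{In}(g)$ of size $\log^{O(1)}N$ with the following property w.h.p. Whenever $f(s,g)\le1/4$, some $c\in\mathrm{Out}(s)\cap\mathrm{In}(g)$ has $f(c,g)\le4f(s,g)$.*

A **rough oracle** returns values $\tilde f(s,g)\in[f(s,g),4f(s,g)]$ in $\tilde O(1)$ time. By Lemma 1(b), it can sort the goals near each $c$, which gives the next result.

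**Lemma 7.** *Given a rough oracle, one can build the following in $\tilde O(m)$ time, w.h.p.*

- *(a) A table of size $\tilde O(n)$ that gives values $\hat f(s,g)$ with $f\le\hat f\le O(1)\cdot f$ in $\tilde O(1)$ time, without calling the oracle.*
- *(b) A test that takes a nonempty set $\mathcal N\subseteq\mathcal S$ and, in $\tilde O(|\mathcal N|)$ time, marks at least half of it as **tame**. For some $M=\log^{O(1)}N$, w.h.p. every tame $v$ satisfies*

$$f(v,g)\le\frac M{|\mathcal N|}\sum_{v'\in\mathcal N}f(v',g)\qquad\text{for all }g\in\mathcal S.\tag{1}$$

Both lemmas are proved in Appendix C.

### 4.2 Sparsifying a network

We apply the test to out-neighborhoods and thin only edges with tame heads. For $F\subseteq V$, let $\varrho(F)=\max_{u\in F}\sum_{v\in F}w(u,v)/\deg(u)$.

**Lemma 8.** *Let $\delta\le1/10$ with $1/\delta=\tilde O(1)$, and suppose the test of Lemma 7 is available. There is $\sigma=\tilde O(1)$ with the following property. Take a network on $V$ with $m'$ edges and range $O(\log^2N)$ that is $\frac12$-faithful on $\mathcal G$, and a set $F\subseteq V$. In $\tilde O(m'+|V|)$ time one can find, w.h.p., a network on $V$ such that:*

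- *it has at most $\sigma|V|$ edges;*
- *$\deg$ is unchanged, $k$ does not decrease, and $\varrho(F)$ does not increase;*
- *each $h_g(s)$ with $s\in V$ and $g\in\mathcal G$ changes by a factor in $[e^{-\delta},e^{\delta}]$.*

The proof is in Appendix D.

### 4.3 Removing states

We use three further operations.

- To **cut** an edge $(u,v)$, delete it and add its weight to $k(u)$.
- To **eliminate** a set $F$ with no internal edges or loops, add $w(u,z)w(z,v)/\deg(z)$ to $w(u,v)$ and $w(u,z)k(z)/\deg(z)$ to $k(u)$, for each $z\in F$. Then delete $F$.
- To **square** a set $F$, replace each $z\in F$ by copies $z^0,z^1$. Split its killing weight, and its edges to and from $V\setminus F$, equally between the copies. Replace each edge $(z,y)$ inside $F$ by $(z^0,y^1)$ and $(z^1,y^0)$, each of half the weight. Then eliminate all copies $z^1$ and rename $z^0$ as $z$.

**Lemma 9.** *Each operation produces a network, does not increase $\sum_u\deg(u)$, and does not decrease any ratio $k(u)/\deg(u)$. Eliminating or squaring $F$ preserves $h_g$ at the remaining states, for $g\notin F$. Squaring halves $\deg$ on $F$ and replaces $\varrho(F)$ by at most $\varrho(F)^2$. Cutting weight at most $\theta k(u)$ from each $u$ multiplies every $h_g(s)$ by a factor in $[1,1+\theta]$.*

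Algorithm 1 combines these operations. It uses $\delta=\varepsilon/(C\log^3N)$ for a large constant $C$, and $R=O(\log N)$ chosen so that $\gamma^{2^R}\le\delta(1-\gamma)$.

**Algorithm 1: Split(network on $V$, goal set $\mathcal G$).** If $|\mathcal G|=1$, stop. Otherwise divide $\mathcal G$ into two nearly equal parts. For each part $\mathcal G'$, work on a fresh copy of the network:

1. Set $F=V\setminus\mathcal G'$.
2. For $r=0,\dots,R$:
   - sparsify by Lemma 8;
   - drop from $F$ every state with more than $32(R+1)\sigma$ incident edges;
   - if $r<R$, square $F$.
3. Cut all edges inside $F$.
4. For each $u\in F$, store its **row**: the numbers $k(u)/\deg(u)$ and $w(u,\cdot)/\deg(u)$.
5. Eliminate $F$, and call Split on the result with goal set $\mathcal G'$.

### 4.4 Answering a query

The data structure consists of the stored rows and the table of Lemma 7(a).

**Algorithm 2: Query$(s,g)$.** Start with a unit mass $\nu$ at $s$ and with $z=0$. For each step of the recursion on the path to the leaf $\{g\}$:

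1. Move the mass at each $u\in F$ according to its row, adding the killed mass to $z$. Discard any mass at $g$.
2. Let $Y=\sum_v\nu(v)\hat f(v,g)$. If $Y>0$, draw $q=\Theta(\varepsilon^{-2}\log^3N)$ independent states with probabilities $\nu(v)\hat f(v,g)/Y$. Replace $\nu$ by the measure giving each draw $v$ the mass $Y/(q\hat f(v,g))$.

Return $z$.

## 5 Conclusion

The hitting times of an arbitrary Markov chain can be prepared for all pairs, to relative error, at nearly the cost of reading the chain. The metric structure is what allows the goals to share work. The triangle inequality and the ordering of nearby goals reduce a condition on all $n$ goals to a check on a few.

**Limitations.** The transition matrix must be known. The logarithmic exponents are large, and we make no claim about practical speed.

Two other restrictions cannot be removed. Consider $n/2$ start states with transitions into $n/2$ absorbing goals. If actions select the transition, the *optimal* distances encode an arbitrary bipartite graph and need $\Omega(n^2)$ bits. So the policy must be fixed. If instead each start state has $r=\lfloor\gamma e^{D/2}\rfloor\le n/4$ equally likely goals, estimates of $\min\{d,D\}$ reveal those goals and need $\Omega(nr)$ bits. So the exponential dependence on $D$ in Corollary 4 is necessary.

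## A Standard Tools

Besides Chernoff–Hoeffding bounds, Cheeger's inequality and the Johnson–Lindenstrauss lemma, we use three results.

**(T1) Linear solves** (Cohen et al., 2016; 2018). A row or column diagonally dominant system with $m$ nonzeros and condition number $N^{O(1)}$ can be solved to relative error $N^{-c}$ in $m\log^{O(1)}N$ time, w.h.p. We apply this only to principal submatrices of $I-\gamma P$ and their transposes. Every use tolerates an error of $N^{-c}$.

**(T2) Expander decomposition** (Saranurak and Wang, 2019). There is $\varphi=1/\log^{O(1)}N$ with the following property. The nodes of a simple graph with $m'\le N^2$ edges and minimum degree at least $b'$ can be partitioned in $m'\log^{O(1)}N$ time so that at least half the edges lie inside parts. Every part with more than one node induces a graph of conductance at least $\varphi$ and minimum degree at least $\varphi b'$.

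The degree bound follows because their guarantee measures volumes by the original degrees. Checking the output with the power method, and repeating if necessary, makes the result hold w.h.p.

**(T3) Freedman's inequality** (Freedman, 1975). Suppose a martingale has increments bounded by $A$ and total conditional variance at most $v$. Then w.h.p. it stays within $O(\sqrt{v\log N}+A\log N)$ of its initial value.

## B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The triangle inequality for $d$ (Myers et al., 2024) says that $1-f(s,g)\ge(1-f(s,p))(1-f(p,g))$. This gives (a).

For (b), assume $p\ne g$. Let $q_p,q_g,q_0$ be the probabilities that the killed walk from $s$ reaches $p$ first, reaches $g$ first, or reaches neither. Then $f(s,g)=q_0+q_pf(p,g)$ and $f(s,p)=q_0+q_gf(g,p)$. Add these, and use $q_p+q_g+q_0=1$ and $f\le1$.

For (c), apply $1-t\le1-t^2\le2(1-t)$ to $t=\gamma^{H_s(g)}$. ∎

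**Proof of Lemma 2.** Let $\mathrm{Br}(t,t')=t\log(t/t')-t+t'$, with $\mathrm{Br}(0,0)=0$. The inequality $\log y\ge1-1/y$ at $y=\sqrt{t/t'}$ gives $\mathrm{Br}(t,t')\ge(\sqrt t-\sqrt{t'})^2$. We have $x(g)=h(g)=0$, and in all coordinates other than $g$,

$$Lh=k,\qquad x^\top L=e_s^\top.$$

*First half of the energy.* Put $\chi(t)=t\log t$. For $u\ne g$, the equation $Lh=k$ cancels the linear terms in $\mathrm{Br}$, leaving

$$\sum_vw(u,v)\,\mathrm{Br}(h(v),h(u))+k(u)\,\mathrm{Br}(1,h(u))=-(L\chi(h))(u).$$

Multiply by $x(u)$ and sum. Since $\chi(h(g))=0$, we get

$$\sum_{u,v}w(u,v)(a_{uv}-a_u)^2\le-\chi(h(s))=h(s)\log\frac1{h(s)}\le\Lambda h(s).$$

The last step uses $h(s)\ge k(s)/\deg(s)$.

*Second half.* Now put $\chi(t)=t\log(t/x(s))-t$, so that $\chi'(x(s))=0$. Let $r(v)=\deg(v)-\sum_uw(u,v)\ge0$. For $v\ne g$, the equation $x^\top L=e_s^\top$ gives

$$\sum_uw(u,v)\,\mathrm{Br}(x(u),x(v))+r(v)\,\mathrm{Br}(0,x(v))=-(\chi(x)^\top L)(v).$$

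If $x(v)=0$, then $x$ vanishes at every in-neighbor of $v$, and both sides are zero. Multiply by $h(v)$ and sum:

$$\sum_{u,v}w(u,v)(a_{uv}-a_v)^2\le-\chi(x)^\top k=\sum_{u:\,x(u)>0}k(u)x(u)\Big(1+\log\frac{x(s)}{x(u)}\Big).$$

We have $\sum_uk(u)x(u)=h(s)$, and in particular $k(s)x(s)\le h(s)$. By Jensen's inequality, the right side is at most

$$h(s)\Big(1+\log\frac{x(s)\sum_uk(u)}{h(s)}\Big)\le h(s)\Big(1+\log\frac{\sum_uk(u)}{k(s)}\Big)\le\Lambda h(s).\qquad∎$$

## C Proofs of Lemmas 6 and 7

### C.1 Proof of Lemma 6

Work in the initial network. Let $\psi^A(u,g)$ be the probability that the walk from $u$ reaches $g$ without touching $A$. It equals $K^A(u,g)/K^A(g,g)$ for $g\notin A$, and is zero otherwise.

**Estimating loads.** For a set $B$, call $\sum_{u\in B}\psi^A(u,g)$ the *load* of $g$. One solve gives all the numerators. For the denominators we follow Cohen et al. (2016). The matrix $(L+L^\top)/2$ is symmetric and diagonally dominant, so it equals $X^\top X$ for an explicit matrix $X$ with $O(m)$ nonzeros. With $y=K^Ae_g$,

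$$K^A(g,g)=y^\top Ly=\|XK^Ae_g\|^2.$$

A Johnson–Lindenstrauss projection therefore gives all loads within a factor 2, using $O(\log N)$ solves.

**Choosing landmarks.** Given $B$, we find $A$ with $|A|\le|B|/2$ for which every load is at most some $\lambda=O(\log N)$.

Let $t=\Theta(\log N)$ and $r=\lfloor|B|/(2t)\rfloor$. Start with $A=\emptyset$ and $U=\mathcal S$. In each of at most $t$ rounds, add $r$ independent uniform samples from $U$ to $A$. Then remove from $U$ every state whose estimated load is at most $4|B|/(r+1)$.

Consider a further independent uniform sample $g\in U$. By symmetry, any fixed trajectory visits $g$ strictly before the other $r$ samples with probability at most $1/(r+1)$. So the expected load of $g$ is at most $|B|/(r+1)$. A state that stays in $U$ has more than twice this load, so each round halves $|U|$ in expectation. W.h.p. $U$ becomes empty. Loads only decrease as $A$ grows, so all final loads are at most $8|B|/(r+1)\le16t=:\lambda$.

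Iterating from $B_0=\mathcal S$ gives sets $B_0,B_1,\dots,B_J=\emptyset$ with $J=O(\log N)$. For $u\in B_j$, let $\psi_j(u,g)=\psi^{B_{j+1}}(u,g)$, and let $\phi_j(s,u)$ be the probability that the walk from $s$ first meets $B_j$ at $u$. Then

$$\sum_u\phi_j(s,u)\le1,\qquad\sum_u\psi_j(u,g)\le\lambda.\tag{2}$$

**Listing large entries.** Let $\theta=1/(4J(\lambda+1))$. We want $\mathrm{Out}(s)$ to contain every $u$ with some $\phi_j(s,u)\ge\theta$, and $\mathrm{In}(g)$ to contain every $u$ with some $\psi_j(u,g)\ge\theta$.

We use group testing (Cormode and Muthukrishnan, 2005). Hash $B_j$ into $\lceil8\lambda/\theta\rceil$ buckets. For each bucket and each bit of the state's name, sum the entries having that bit equal to 0, and those having it equal to 1. One solve gives such a sum for all $s$, or for all $g$ up to the positive factor $K^{B_{j+1}}(g,g)$. Decode one name per bucket by taking the larger sum at each bit.

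By (2), an entry of size at least $\theta$ shares its bucket with mass at most $\theta/2$ with probability at least $3/4$. In that case it is decoded. Repeat $O(\log N)$ times and list all decoded states. Also put each state in both of its own lists.

**Correctness.** Let $s\ne g$ with $f(s,g)\le1/4$, and run the walk from $s$ until it reaches $g$ or dies. If it reaches $g$, let $j$ be the largest index such that the path meets $B_j$, and let $c$ be its first state in $B_j$.

By the strong Markov property, a given pair $(j,c)$ occurs with probability at most $\phi_j(s,c)\psi_j(c,g)$. By (2), the pairs in which either factor is below $\theta$ have total probability at most $J\theta(\lambda+1)=1/4$.

The value of $f(\cdot,g)$ along the walk, set to 1 at death, is a nonnegative martingale. So it ever exceeds $4f(s,g)$ with probability at most $1/4$. The walk dies with probability at most $1/4$. Some trajectory avoids all three events, and its state $c$ is as required. ∎

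### C.2 Proof of Lemma 7

**Search trees.** For each state $c$ and each power of two $\tau\in[(1-\gamma)/n,8]$, form the list

$$\mathcal L(c,\tau)=\{g:\ c\in\mathrm{In}(g),\ \tilde f(c,g)\le\tau\}.$$

The lists have total size $\tilde O(n)$. Arrange each as a binary tree by choosing a pivot $p$, dividing the other elements into two sides, and recursing. An element $g$ may go on the *downstream* side if $\tilde f(p,g)\le8\tau$. It may go on the *upstream* side if $\tilde f(g,p)\le8\tau$.

By Lemma 1(b), the list carries a tournament in which $p\to g$ implies $f(p,g)\le2\tau$. So out-neighbors of $p$ may go downstream, and in-neighbors may go upstream. In a tournament on $t$ elements, fewer than $(t-1)/4+1$ have out-degree below $(t-1)/8$, and likewise for in-degree. For $t\ge8$, a random pivot therefore admits, with constant probability, a division with at least $(t-1)/8$ elements on each side. Retry until it does. Divide smaller lists in any permitted way. The trees have depth $O(\log N)$.

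**Searching.** Let $\mu$ be uniform on $\mathcal N$, and write $f(\mu,g)$ and $\tilde f(\mu,g)$ for averages over $\mu$. Draw $O(\log N)$ states $s$ from $\mu$. For each $c\in\mathrm{Out}(s)$ and each $\tau$, descend the tree of $\mathcal L(c,\tau)$. At a pivot $p$, go upstream if $\tilde f(\mu,p)\le36\tau$, and downstream otherwise. Let $\mathcal H(\mu)$ be the set of all pivots visited. It has size $\log^{O(1)}N$.

We claim that w.h.p., for every $g$ with $0<f(\mu,g)\le1/8$, some $p\in\mathcal H(\mu)$ satisfies

$$f(\mu,p)+f(p,g)=O(f(\mu,g)),\tag{3}$$

where $p$ is $g$ or an ancestor of $g$ in one of the trees.

By Markov's inequality, w.h.p. some sampled $s$ has $f(s,g)\le2f(\mu,g)$. Take $c$ from Lemma 6, so that $\tilde f(c,g)\le32f(\mu,g)$. Take $\tau\in[32f(\mu,g),64f(\mu,g))$. Then $g\in\mathcal L(c,\tau)$.

Follow the search while $g$ is in the current subtree. If $g$ is the pivot $p$ or lies upstream of it, Lemma 1(a) gives $f(\mu,p)\le9\tau$, so the search goes upstream. Hence it can part from $g$ only by going upstream when $g=p$ or $g$ is downstream. At that pivot $f(\mu,p)\le36\tau$ and $f(p,g)\le8\tau$. This proves (3).

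**Part (a).** For each $s$, run the search with $\mathcal N=\{s\}$ and store $\tilde f(s,p)$ for every pivot visited. For each $g$, store $\tilde f(p,g)$ for $p=g$ and for all ancestors $p$ of $g$. Set $\hat f(g,g)=0$. For $s\ne g$, let $\hat f(s,g)$ be the minimum of 1 and the sums $\tilde f(s,p)+\tilde f(p,g)$ over common pivots. Lemma 1(a) gives $\hat f\ge f$, and (3) gives $\hat f=O(f)$.

**Part (b).** Mark $v$ as tame if $\tilde f(v,p)\le2|\mathcal H(\mu)|\,\tilde f(\mu,p)$ for all $p\in\mathcal H(\mu)$, using the same oracle answers on both sides. By Markov's inequality, at least half of $\mathcal N$ is tame.

If $0<f(\mu,g)\le1/8$, take $p$ from (3). For tame $v$,

$$f(v,g)\le f(v,p)+f(p,g)\le8|\mathcal H(\mu)|f(\mu,p)+f(p,g)=O(|\mathcal H(\mu)|)\,f(\mu,g).$$

For all other $g$, (1) holds as soon as $M\ge8$. ∎

## D Proof of Lemma 8

### D.1 One round of sparsification

Let $t=\Theta(\varphi^{-2}\log N)$ with a large constant, $\ell=4t+1$ and $\beta=1/(8M\ell)$. We will need at most $I=O(\beta^{-1}\log N)$ rounds. Put $\delta'=\delta/(2I)$. A parameter $b=\tilde O(1)$ is fixed in Section D.3, large enough that $\beta b\gg\log N$.

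While there are more than $\sigma|V|$ edges, carry out the following round.

**Pieces.** Cut every edge with $w(u,v)<\delta'k(u)/n$. By Lemma 9, this changes miss probabilities by a factor of at most $e^{\delta'}$.

Divide the other edges into $\tilde O(1)$ classes. The edges of a class have weights in one dyadic interval $[w_0,2w_0)$, and either all or none of them lie inside $F$. View each class as an undirected bipartite graph, with a *tail* node and a *head* node for each state.

In each class, apply Lemma 7(b) to the neighborhood $\mathcal N$ of each tail, and select the edges with tame heads. From the selected graph, repeatedly remove nodes of degree below $2b/\varphi$. Then apply (T2). Call the nontrivial parts *pieces*. They have conductance at least $\varphi$ and minimum degree at least $2b$. For a large enough $\sigma=\tilde O(1)$, they contain at least one eighth of the current edges. Edges outside the pieces stay unchanged.

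Put each edge of each piece into a set $Q$ independently with probability $\beta/2$. W.h.p. $Q$ contains an $\Omega(\beta)$ fraction of these edges, and at most a $\beta$ fraction at each node. The rest of a piece is its *backbone*. It has conductance at least $\varphi-\beta\ge\varphi/2$ and minimum degree at least $b$.

**Random paths.** For nodes $p,p'$ of a piece, define a random walk $\Pi(p,p')$ from $p$ to $p'$ in the backbone as follows. Run unweighted lazy walks of $t$ steps from both nodes, with maximally coupled endpoints. Join the endpoints through a fixed breadth-first tree.

By Cheeger's inequality and the choice of $t$, the backbone has diameter at most $t$, and the endpoints differ with probability at most $1/(8n^2)$. A lazy step never increases the maximum ratio of a measure to the degree. This gives two properties.

- **(P1)** $\Pi(p,p')$ has at most $\ell-1$ steps. It uses any given edge at most $\ell/b$ times in expectation.
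- **(P2)** The walks $\Pi(v,u)$, over all $(u,v)\in Q$, together use any given edge at most $2\beta t+1/8\le1/4$ times in expectation.

**Perturbation.** For $e=(u,v)\in Q$, let $C$ be the random closed walk formed by $e$ and $\Pi(v,u)$. Let $B_C$ be the matrix that receives $+w(e)$ for each traversal of an edge from tail to head, and $-w(e)$ for each traversal in the other direction. Its row and column sums vanish. Put $B_e=\mathbb E B_C$.

Order $Q$ uniformly at random. For each of the first $\lfloor|Q|/2\rfloor$ edges $e$, add $\pm B_e$ to $W$ with an independent fair sign. A minus sign deletes $e$.

By (P2), backbone weights stay in $[w_0/2,3w_0]$ throughout. Row and column sums are preserved in every class, so we always have a network with the same $\deg$ and the same $\varrho(F)$. W.h.p. the round deletes an $\Omega(\beta)$ fraction of the edges, so $I$ rounds suffice.

The expected signed flow of $\Pi(p,p')$ is a fixed linear function of $e_p-e_{p'}$. The total perturbation can therefore be computed with $t$ sparse matrix–vector products and one pass over each tree. So a round takes nearly linear time.

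It remains to show that w.h.p. the perturbation changes each $\log h_g(s)$ by at most $\delta'$.

### D.2 The effect of one edge

We analyze the additions one at a time. Assume that the current network is $(\log2)$-faithful on $\mathcal G$. Fix $g\in\mathcal G$ and $s\ne g$, and use the notation of Section 3.3 for the current network.

Call an edge of a piece *live* if it is in the backbone or is an unprocessed edge of $Q$. For a subgraph $Z$, write $\operatorname{osc}_Zx$ for the maximum minus the minimum of $x$ over its tails. Define $\operatorname{osc}_Zh$ in the same way over its heads.

Let $Z$ be a connected subgraph with between 1 and $2\ell$ edges, all live. Among the values of $a$ on its nodes and edges, let $\alpha$ be the smallest and $\alpha+\omega$ the largest. Cauchy–Schwarz over the at most $4\ell$ node–edge incidences gives

$$w_0\omega^2\le8\ell\,\mathcal E(Z).\tag{4}$$

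There are two cases.

- $Z$ is **small** if $\alpha\le\ell\omega$. Then all its values are at most $2\ell\omega$.
- $Z$ is **flat** if $\alpha>\ell\omega$. Then all its values lie in $[\alpha,2\alpha]$. Tails $u,u'$ with a common head $v$ satisfy $x(u)/x(u')=(a_{uv}/a_{u'v})^2\le e^{2\omega/\alpha}$. So $x$ is constant over the tails up to a factor $1+O(\ell\omega/\alpha)$, and likewise $h$ over the heads. In particular, $\operatorname{osc}_Zx\cdot\operatorname{osc}_Zh=O(\ell^2\omega^2)$.

**Lemma 10.** *Let $C$ be one of the closed walks above, contained in $Z$. Suppose a vector $y$ satisfies $|y|\le\kappa h$, and varies by at most $\kappa\operatorname{osc}_Zh$ over the heads of $C$. Then $|x^\top B_Cy|\le c_0\kappa\ell^4\mathcal E(Z)$ for an absolute constant $c_0$.*

*Proof.* If $Z$ is small, each of the at most $\ell$ traversals contributes at most $2w_0\kappa(2\ell\omega)^2$. If $Z$ is flat, the zero row and column sums let us subtract constants from $x$ and $y$, so

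$$|x^\top B_Cy|\le2w_0\ell\,\kappa\operatorname{osc}_Zx\cdot\operatorname{osc}_Zh.$$

Both bounds are $O(\kappa\ell^3w_0\omega^2)$. Apply (4). ∎

**Lemma 11.** *Every live edge $(u,v)$ has $\mathcal E(u,v)=O(M\ell^4/b)\,\mathcal E$.*

*Proof.* By (P1), some realization $Z$ of $\Pi(v,u)$ has $\mathcal E(Z)\le\ell\mathcal E/b$. By (4), it has $w_0\omega^2\le8\ell^2\mathcal E/b$.

Suppose $Z$ is flat, and let $(u,v')$ be an edge of $Z$. Then

$$a_{uv}=a_{uv'}\sqrt{h(v)/h(v')}=a_{uv'}\pm O(\ell\omega).$$

So $a_{uv}$ is within $O(\ell\omega)$ of both $a_u$ and $a_v$, which suffices.

Suppose $Z$ is small, so that $a_u,a_v\le2\ell\omega$. Let $\mathcal N$ be the neighborhood of $u$ in its class at the start of the round. Let $\mathcal N'$ consist of those $v'\in\mathcal N$ with $(u,v')\notin Q$. The omitted heads are tame and number at most $\beta|\mathcal N|$, so they carry at most a fraction $\beta M\le1/2$ of the sum in (1). Since $v$ is tame and $h$ is within a factor 2 of $f(\cdot,g)$,

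$$a_{uv}^2\le\frac{8M}{|\mathcal N|}\sum_{v'\in\mathcal N'}a_{uv'}^2\le16Ma_u^2+\frac{16M}{|\mathcal N|}\sum_{v'\in\mathcal N'}(a_{uv'}-a_u)^2\le16Ma_u^2+\frac{32M\mathcal E}{bw_0}.$$

The last step uses $|\mathcal N|\ge b$, and that the edges from $u$ to $\mathcal N'$ have weight at least $w_0/2$. Thus $w_0a_{uv}^2$, $w_0a_u^2$ and $w_0a_v^2$ are all $O(M\ell^4/b)\,\mathcal E$. ∎

Put $\eta=c_1M\ell^9\Lambda/b$ for a large constant $c_1$, and take $b$ large enough that $\eta\le1/4$. Lemmas 2 and 11 give, for every such $Z$ and every $s$,

$$c_0\ell^4\mathcal E(Z)\le\eta\,h(s).\tag{5}$$

**Lemma 12.** *Let $e\in Q$ be unprocessed, and put $\xi_e=c_0\ell^4\,\mathbb E[\mathcal E(C)]/h(s)\le\eta$. Let $h_\pm$ be the miss probabilities after adding $\pm B_e$. Then*

$$h_\pm(s)/h(s)=1\pm\zeta+r_\pm,\qquad\text{where }|\zeta|\le\xi_e\text{ and }|r_\pm|\le4\eta\xi_e.$$

*Proof.* Let $L_\pm=L\mp B_e$, and let $K_\pm$ be its inverse away from $g$. The resolvent identities $K_\pm=K\pm KB_eK_\pm=K\pm K_\pm B_eK$ give

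$$h_\pm(s)=h(s)\pm x^\top B_eh+x^\top B_eK_\pm B_eh.\tag{6}$$

Lemma 10 with $Z=C$, $y=h$ and $\kappa=1$ bounds the middle term by $\xi_eh(s)$.

For the last term, fix the sign and a realization $C'$ of the closed walk. Let $y=K_\pm B_{C'}h$. We check both hypotheses of Lemma 10 for $y$.

*Oscillation of $y$.* Let $\Omega$ be the maximum minus the minimum of $y$ over the whole piece. The definition of a network implies that $y^\top L_\pm y$ is at least half the weighted sum of $(y(u)-y(v))^2$ over all edges. By (P1) and Cauchy–Schwarz,

$$\Omega^2\le\frac{\ell^2}b\sum_{(u,v)\in\text{backbone}}(y(u)-y(v))^2\le\frac{4\ell^2}{bw_0}\,y^\top L_\pm y.$$

Since $y(g)=0$, we also have

$$y^\top L_\pm y=y^\top B_{C'}h\le2w_0\ell\,\Omega\operatorname{osc}_{C'}h.$$

Hence $\Omega\le(8\ell^3/b)\operatorname{osc}_{C'}h\le\eta\operatorname{osc}_{C'}h$.

*Size of $y$.* Let $\kappa=\max_{v\ne g}|y(v)|/h(v)$. By the resolvent identity, for every $s\ne g$,

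$$y(s)=x^\top B_{C'}h\pm\mathbb E_C[x^\top B_Cy].$$

The walks $C$ and $C'$ share the edge $e$, so $Z=C\cup C'$ is connected. Lemma 10 and (5) give

$$|y(s)|\le\eta h(s)+\max\{\kappa,\eta\}\,\eta h(s).$$

The vector $y$ does not depend on $s$. Maximizing over $s$ therefore yields $\kappa\le2\eta$.

Lemma 10 now gives $|x^\top B_Cy|\le2\eta c_0\ell^4(\mathcal E(C)+\mathcal E(C'))$. Averaging over independent $C$ and $C'$ bounds the last term of (6) by $4\eta\xi_eh(s)$. ∎

### D.3 Summing the effects

By (P2) and Lemma 2, at every step

$$\sum_{e\text{ unprocessed}}\xi_e\le\frac{c_0\ell^4\mathcal E}{h(s)}\le2c_0\ell^4\Lambda=:\Xi.$$

The next edge is uniform among at least $|Q|/2$ unprocessed edges. By Lemma 12, the next increment of $\log h_g(s)$ has absolute value $O(\eta)$. Its conditional mean and conditional second moment are both $O(\eta\Xi/|Q|)$ in absolute value.

Stop the process if the network ceases to be $(\log2)$-faithful. By (T3) and a union bound over $s$ and $g$, w.h.p. every $\log h_g(s)$ in the stopped process moves by at most

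$$O\big(\eta\Xi+\sqrt{\eta\Xi\log N}+\eta\log N\big).$$

None of $M,\ell,\Lambda,\Xi,\delta'$ depends on $b$. So a choice $b=\tilde O(1)$ makes this bound at most $\delta'$.

Including the cuts, the total change over all rounds is then at most $2I\delta'=\delta$. Since $1/2+\delta<\log2$, the process is never stopped. ∎

## E Proofs of Lemma 9, Theorem 3 and the Corollaries

**Proof of Lemma 9.** Elimination produces the walk observed only outside $F$. It preserves the remaining degrees and can only increase $k$. It replaces the in-weight $w(z,v)$ by $w(z,v)\sum_uw(u,z)/\deg(z)\le w(z,v)$, so the result is a network.

The doubled graph used in squaring is a network whose walk projects onto the original walk, and there are no edges among the copies $z^1$. After they are eliminated, the block of transition probabilities inside $F$ is the square of the old block.

Cutting preserves degrees and lowers in-weights. If $E\ge0$ is the matrix of cut weights, then $L'=L+E$ and $k'=k+E\mathbf 1\le(1+\theta)k$. Away from $g$ we have $L'h=k+Eh$, and $0\le h\le1$, so

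$$L'h\le k'\le(1+\theta)L'h.$$

The inverse of $L'$ away from $g$ is nonnegative. Hence $h\le h'\le(1+\theta)h$. ∎

**Proof of Theorem 3.** First suppose that a rough oracle is available. Apply Lemma 7, and run Algorithm 1 on the initial network with $\mathcal G=\mathcal S$.

*Accuracy of the networks.* The recursion has depth $O(\log N)$, so any branch contains $O(\log^2N)$ squarings and sparsifications. Throughout, $k(u)/\deg(u)\ge1-\gamma$, and degrees decrease only by the halving in a squaring. So the range stays $O(\log^2N)$.

At the start of step 2, $\varrho(F)\le\gamma$. At its end, $\varrho(F)\le\gamma^{2^R}\le\delta(1-\gamma)$. Step 3 therefore cuts weight at most $\delta k(u)$ from each $u$. By induction with Lemmas 8 and 9, every network is $\delta_1$-faithful on its goal set, where

$$\delta_1=O(\delta\log^2N)=O\big(\varepsilon/(C\log N)\big)\le1/2.$$

*Size and time.* Each pass of step 2 drops at most $|V|/(16(R+1))$ states from $F$. So a child has $|V'|\le|\mathcal G'|+|V|/16$ states. Since $|\mathcal G|\le3|\mathcal G'|$, induction gives $|V|<2|\mathcal G|$ in every call. In particular, the leaf for $g$ has $V=\{g\}$, and each level of the recursion has fewer than $2n$ states in total.

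When a state is squared or eliminated, it has $\tilde O(1)$ incident edges. So each stored row has size $\tilde O(1)$, and each operation creates $\tilde O(|V|)$ edges. The first sparsifications cost $\tilde O(m)$, and the remaining work is $\tilde O(n)$ per level.

*Queries.* Track the quantity $z+\sum_v\nu(v)f(v,g)$. It starts at $f(s,g)$ and ends at the output $z$.

In the network from which a row was stored,

$$h_g(u)=\frac{k(u)+\sum_vw(u,v)h_g(v)}{\deg(u)}.$$

So step 1 of Algorithm 2 changes the tracked quantity by a factor in $[e^{-2\delta_1},e^{2\delta_1}]$. Step 2 replaces $\sum_v\nu(v)f(v,g)$ by an unbiased estimate. That estimate is $Y$ times the mean of $q$ independent values $f/\hat f\in[\Omega(1),1]$. By Hoeffding's inequality, its relative error is at most $\varepsilon/(C\log N)$ w.h.p.

Over $O(\log N)$ levels, the total relative error is at most $\varepsilon$ when $C$ is large. The support of $\nu$ always has size $\tilde O(1)$, which bounds the query time.

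*Obtaining the rough oracle.* Let $j=O(\log N)$ be the least nonnegative integer with $\gamma^{2^j}\le1/2$. Build the structure for the discounts $\gamma^{2^j},\dots,\gamma^2,\gamma$ in turn, using the same $N$ throughout.

For the first discount, $\tilde f(s,g)=\mathbf 1[s\ne g]$ is a rough oracle. For each later one, query the preceding structure and multiply by $4/3$. By Lemma 1(c) and $\varepsilon\le1/4$, the answer lies in $[f,\frac{10}3f]$ w.h.p.

A query reads only the rows and table of its own stage, so query times do not compound. The preceding stage enters only through the bounds $f\le\tilde f\le4f$, so errors do not compound either. A union bound over the $N^{O(1)}$ random events completes the proof. ∎

**Proof of Corollary 4.** Let $\Psi(t)=\min\{-\log(1-t),D\}$ for $0\le t<1$, and $\Psi(t)=D$ for $t\ge1$. This function is $e^D$-Lipschitz, satisfies $\Psi(t)\ge t$ on $[0,1]$, and has $\Psi(f)=\min\{d,D\}$. Use Theorem 3 with accuracy $\varepsilon e^{-D}$, and apply $\Psi$ to the answer. ∎

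**Proof of Corollary 5.** We may assume $\Delta\ge1$. Take $1-\gamma=\theta=\varepsilon/(2\Delta)$, and write $H=H_s(g)$. Then

$$\theta H-\theta^2\tbinom H2\le1-\gamma^H\le\theta H.$$

By the Markov property,

$$\mathbb E\tbinom H2=\sum_{t\ge1}\mathbb E(H-t)_+\le\Delta\sum_{t\ge1}\Pr(H>t)\le\Delta\,\mathbb EH.$$

So $f(s,g)/\theta$ lies between $(1-\varepsilon/2)\,\mathbb EH$ and $\mathbb EH$. Use Theorem 3 with accuracy $\varepsilon/2$, and divide the answer by $\theta$. ∎

## F Worked Example

This example shows why sparsification needs the test in Lemma 7(b). Let each of $u_1,\dots,u_q$ move to a uniformly random one of $v_1,\dots,v_q$. The states $v_2,\dots,v_q$ lead to an absorbing goal $g$, and $v_1$ leads to an absorbing trap. Take $1-\gamma\ll1/q$. Then

$$f(u_i,g)=1-\gamma^2(1-1/q)\approx1/q.$$

The middle edges form a complete bipartite graph with equal weights. A degree-preserving sparsifier that treats them alike will delete $(u_i,v_1)$ for most $i$. For each such $i$, the miss probability falls to $1-\gamma^2$, which is wrong by an unbounded factor.

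The test detects this. We have $f(v_1,g)=1$, while the average of $f(\cdot,g)$ over the heads is about $1/q$. So $v_1$ violates (1) once $q\gg M$, and the random perturbation leaves the edges into $v_1$ untouched.
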